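# The Critical Frequency Exponent for KT Context Tree Estimation at Linear Depth Is $1/|A|^2$

Claude

*Autonomous unpublished manuscript*

***Abstract*— Csiszár and Talata showed that the MDL principle with the Krichevsky–Trofimov (KT) codelength recovers each fixed truncation of the context tree of any stationary ergodic process on a finite alphabet $A$. Their candidate trees have depth $o(\log n)$, and each leaf must occur at least $n^\alpha$ times in the sample of size $n$. We prove that for $1/|A|^2<\alpha<1$ the depth bound may be any sequence that tends to infinity and does not exceed $n/2$. For $\alpha<1/|A|^2$ and depth bounds between $n^{|A|/(|A|+1)}$ and $n/2$, consistency fails for some stationary ergodic process, even in probability. For every $0<\alpha<1$, the depth bound can be raised to a power of $n$. These are special cases of results on criteria that charge $\rho\log N+c\log n$ for a leaf seen $N$ times, a family that also contains BIC. The critical value of $\alpha$ itself is left open.**

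***Index Terms*— Bayesian Information Criterion (BIC), context tree, infinite memory, Krichevsky–Trofimov codelength, Minimum Description Length (MDL), strong consistency.**

## I. Introduction

All processes considered here are stationary and ergodic, and take values in a finite alphabet $A$ with $|A|\ge2$. The context of a past is its shortest final segment that determines the law of the next letter. The contexts form a tree, which may be incomplete and may have infinite depth. Such models originate with Rissanen [14], and are known in statistics as variable length Markov chains [3].

We study the estimation of this tree from a sample of size $n$ by minimizing an information criterion. Csiszár and Talata [6] proved that BIC and the KT codelength [10] both give strongly consistent estimators for every process, when the candidate trees have depth $o(\log n)$. For KT and general processes they also required every leaf to occur at least $n^\alpha$ times, with $0<\alpha<1$ arbitrary. For both criteria they asked whether the depth bound can be increased.

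For BIC the answer is known. Garivier [8] removed the bound for finite context trees, and Talata and Duncan [15] did so for general processes. Garivier and Leonardi [9] bounded the probability of overestimation at any depth, for penalties that are a large enough multiple of $\log n$ per leaf. Smaller penalties were studied for Markov order estimation by van Handel [16].

Less is known for KT, which penalizes a leaf only by a multiple of the logarithm of its own count. With a fixed maximal depth, consistency holds for the maximizing tree [17] and for the Bayesian posterior [13]. For Markov order estimation it holds with the bound $o(\log n)$ [4], and fails when the bound is a large multiple of $\log n$ [5]. That counterexample involves no frequency restriction. We know of no earlier result on the estimator of [6] with frequent leaves beyond depth $o(\log n)$.

We show that the frequency restriction can replace the logarithmic depth bound, and we find the exponent at which it begins to do so. If $1/|A|^2<\alpha<1$, the KT estimator is strongly consistent for all processes with depth bounds as large as $n/2$. If $\alpha<1/|A|^2$, it is not. More generally, suppose that a leaf seen $N$ times is charged $\rho\log N+c\log n$. Then consistency for all processes at such depths holds if
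$$(2\rho+1)^2\alpha+4(\rho+1)c>1,$$
and, when $2\rho$ is an integer, fails under the reverse strict inequality. We also prove consistency for depth bounds $n^\beta$ with $0<\beta<\rho\alpha+c$.

The difficulty is that a nonbranching path in an incomplete tree carries no penalty, however long it is. A process can choose the places where such paths branch after seeing the earlier letters. Bounding the likelihood gained in this way is the main work of the paper.

Several ingredients are borrowed. The comparison of a tree with a local modification of it, and the treatment of underestimation, follow [6]. Applying Markov's inequality to a mixture of likelihood ratios is standard in MDL theory [1]. Our mixture is in the spirit of the experts indexed by update times in online learning [2], and the nested search in our counterexample resembles the usual adversary for learning a threshold [11]. Functions of countable Markov chains with rare long excursions are a familiar source of counterexamples, see [12].

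Section II contains the definitions and results. Section III derives consistency from a bound on the likelihood of small subtrees, and Section IV proves that bound. The counterexample is given in Section V. Section VI lists what remains open, and the Appendix collects auxiliary estimates.

## II. Notation and Statement of the Main Results

We mostly use the notation of [6]. The length of a string $s$ is $l(s)$, and $\varnothing$ is the empty string. We write $u\succeq s$ if $s$ is a postfix of $u$, and $u\succ s$ if it is a proper one. Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

A *tree* $\mathcal T$ is a set of strings, possibly semiinfinite, none of which is a postfix of another. Its elements are its *leaves*, and their finite postfixes are its *nodes*. A node that is not a leaf is *internal*. The *children* of a node $s$ are the nodes $as$, $a\in A$. A tree is *irreducible* if the parent of each finite nonempty leaf has at least two children. The truncation $\mathcal T|_K$ is the tree whose nodes are the nodes of $\mathcal T$ of length at most $K$.

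For a process $\{X_i\}$, let $Q(s)$ be the probability of the string $s$, and let $Q(a|s)=Q(sa)/Q(s)$.

*Definition 2.1:* A string $s$ with $Q(s)>0$ is a *memory word* if $Q(\cdot|u)=Q(\cdot|s)$ for all $u\succeq s$ with $Q(u)>0$. A *context* is a memory word with no memory word as a proper postfix. The *context tree* $\mathcal T_0$ consists of the contexts, and of the semiinfinite sequences all of whose finite postfixes have positive probability and are not memory words.

By martingale convergence, if the infinite past ends with a memory word $s$, the conditional law of the next letter is almost surely $Q(\cdot|s)$. The internal nodes of $\mathcal T_0$ are the strings of positive probability that are not memory words. The children of such a node $s$ are the strings $as$ of positive probability.

Throughout, the depth bound is a sequence of integers with
$$D(n)\to\infty,\qquad D(n)\le n/2. \tag{1}$$
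As in [6], the first $D(n)$ letters of the sample $x_1^n$ serve only as a past. The purpose of the upper bound in (1) is to leave a fixed fraction of the sample to be counted. For $l(s)\le D(n)$, put
$$I(s)=\{i:\ D(n)<i\le n,\ x_{i-l(s)}^{i-1}=s\},\qquad N_n(s)=|I(s)|.$$
Let $N_n(s,a)$ be the number of $i\in I(s)$ with $x_i=a$, and let
$$\mathrm{ML}_s=\prod_{a\in A}\left(\frac{N_n(s,a)}{N_n(s)}\right)^{N_n(s,a)}.$$

Fix $0\le\alpha<1$. A *candidate* is an irreducible tree $\mathcal T$ of depth at most $D(n)$ such that the sets $I(s)$, $s\in\mathcal T$, partition $I(\varnothing)$, and $N_n(s)\ge n^\alpha$ for all $s\in\mathcal T$. These are the irreducible $n^\alpha$-frequent trees of [6]. For $\alpha=0$ they are all the irreducible feasible trees.

*Definition 2.2:* Let $\rho,c\ge0$. An information criterion is of *type $(\rho,c)$* if, up to a term not depending on $\mathcal T$, it equals
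$$\mathrm{IC}_{\mathcal T}(x_1^n)=\sum_{s\in\mathcal T}\bigl(-\log\mathrm{ML}_s+\phi_n(s)\bigr),$$
where, uniformly in the sample and in $s$,
$$\phi_n(s)=\rho\log N_n(s)+c\log n+o(\log n). \tag{2}$$
The estimator $\widehat{\mathcal T}(x_1^n)$ is any candidate that minimizes the criterion.

*Example 2.3:* BIC is of type $(0,(|A|-1)/2)$. The KT criterion is $D(n)\log|A|-\sum_{s\in\mathcal T}\log\mathrm{KT}_s$, where
$$\mathrm{KT}_s=\frac{\Gamma(|A|/2)}{\Gamma(N_n(s)+|A|/2)}\prod_{a\in A}\frac{\Gamma(N_n(s,a)+1/2)}{\Gamma(1/2)}.$$
For $N_n(s)\ge1$, the quantity $\bigl|\log\mathrm{KT}_s-\log\mathrm{ML}_s+\frac{|A|-1}{2}\log N_n(s)\bigr|$ is bounded by a constant depending only on $|A|$, see [6, eq. (17)]. Hence KT is of type $((|A|-1)/2,0)$.

The estimator is *strongly consistent* for $Q$ if, for each $K$, we have $\widehat{\mathcal T}(x_1^n)|_K=\mathcal T_0|_K$ eventually almost surely. When $\mathcal T_0$ has finite depth, this means $\widehat{\mathcal T}(x_1^n)=\mathcal T_0$ eventually almost surely. For limits on stronger notions of consistency, see [7].

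**Theorem 2.4:** Assume (1), and put $\beta=\limsup_n\log D(n)/\log n$. If $0\le\alpha<1$, the criterion is of type $(\rho,c)$, and
$$\rho\alpha+c>\min\left\{\beta,\ \frac{1-\alpha}{4(\rho+1)}\right\}, \tag{3}$$
then $\widehat{\mathcal T}$ is strongly consistent for every process.

*Proof:* See Sections III and IV. □

The second term in the minimum cannot be lowered when $2\rho$ is an integer.

**Theorem 2.5:** Let $0\le\alpha<1$, and let the criterion be of type $(\rho,c)$, where $2\rho$ is an integer and
$$\rho\alpha+c<\frac{1-\alpha}{4(\rho+1)}. \tag{4}$$
Assume (1), and that $D(n)\ge n^{(2\rho+1)/(2\rho+2)}$ for large $n$. Then there are a process with alphabet $A$ and sample sizes $n_k\to\infty$ such that
$$\mathrm{Prob}\bigl\{\widehat{\mathcal T}(X_1^{n_k})|_4=\mathcal T_0|_4\bigr\}\to0 .$$

*Proof:* See Section V. □

**Corollary 2.6:** Under (1), the KT estimator has the following properties.

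(a) If $1/|A|^2<\alpha<1$, it is strongly consistent for every process.

(b) If $0<\alpha<1$ and $\beta<\alpha(|A|-1)/2$, it is strongly consistent for every process.

(c) If $0\le\alpha<1/|A|^2$ and $D(n)\ge n^{|A|/(|A|+1)}$ for large $n$, then for some process it is not even consistent in probability.

*Proof:* Take $c=0$ and $2\rho+1=|A|$ in the two theorems. □

*Remark 2.7:* The bound $D(n)=o(\log n)$ gives $\beta=0$. Thus Theorem 2.4 contains Theorem 2.6 of [6], and the assertion of Theorem 2.10 of [6] about general processes. It does not contain the other assertion of the latter theorem, which concerns finite context trees with $\alpha=0$. Consistency of BIC itself at large depth is due to [8], [15].

*Remark 2.8:* The frequency restriction can be traded for a small extra penalty. Take $\alpha=0$, and add $c\log n$ per leaf to the KT codelength. The resulting estimator is strongly consistent for every process if $c>1/(2|A|+2)$. At the depths in Corollary 2.6(c), this fails if $c<1/(2|A|+2)$.

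## III. Consistency of the Estimators

Almost surely, no string of probability zero occurs in the sample. Also, by (1) and the ergodic theorem, almost surely
$$N_n(s,a)/(n-D(n))\to Q(sa)\quad\text{for all }s\text{ and }a. \tag{5}$$
We consider only realizations with these two properties.

Given a context $w$, put $q=Q(\cdot|w)$. For $J\subseteq I(w)$, let $\hat p_J$ be the empirical distribution of the letters $x_i$, $i\in J$. Define
$$\Delta(J)=|J|\,D(\hat p_J\|q),\qquad \Delta(u)=\Delta(I(u))\quad(u\succeq w),$$
with $\Delta=0$ for the empty set. Then $\log\mathrm{ML}_u=\Delta(u)+\sum_{i\in I(u)}\log q(x_i)$.

Suppose that a candidate $\mathcal T$ arises from a candidate $\mathcal T'$ by replacing the leaf $w$ with a set of leaves $\mathcal T_w$. The last identity gives
$$\mathrm{IC}_{\mathcal T}-\mathrm{IC}_{\mathcal T'}=\sum_{u\in\mathcal T_w}\bigl(\phi_n(u)-\Delta(u)\bigr)-\phi_n(w)+\Delta(w). \tag{6}$$

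### Proof of Theorem 2.4

Fix $K$. We show that, eventually almost surely, every minimizer $\mathcal T$ has two properties:

(a) each leaf of length less than $K$ is a memory word;

(b) no context of length less than $K$ is an internal node.

These imply that a common node of $\mathcal T$ and $\mathcal T_0$ of length less than $K$ is internal in both trees or in neither. If it is internal, then by (5) it has the same children in both for large $n$. Induction on the length then gives $\mathcal T|_K=\mathcal T_0|_K$. There are finitely many strings of length less than $K$, so they can be treated one at a time.

For (a), suppose that the leaf $s$ is not a memory word, and replace it by the tree of Lemma 3.1 below. For large $n$ the result is a candidate, by (5) and $\alpha<1$. The log-likelihood grows by an amount linear in $n$, while the penalty changes by $O(\log n)$. Thus $\mathcal T$ is not a minimizer.

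For (b), suppose that the context $w$ is internal in $\mathcal T$. Put
$$\mathcal T_w=\{u\in\mathcal T:u\succ w\},\qquad m=|\mathcal T_w|\ge2,\qquad \mathcal T'=(\mathcal T\setminus\mathcal T_w)\cup\{w\}.$$
If $w\ne\varnothing$, its parent has a second child of positive probability, since otherwise the parent would be a memory word. For large $n$ that child is a node of $\mathcal T'$. So $\mathcal T'$ is irreducible, and is a candidate. It remains to show that (6) is positive.

By (3), we can choose $c'<c$, possibly negative, such that $\rho\alpha+c'$ still exceeds the minimum in (3). Choose an integer $M\ge2|A|$ with
$$\frac{\rho+c+5}{M/|A|-1}\le\frac{c-c'}2 .$$
Proposition 3.3 below shows that, eventually almost surely, every piece $(s,\mathcal S)$, as defined there, satisfies
$$\sum_{u\in\mathcal S}\Delta(u)\le\sum_{u\in\mathcal S}\bigl(\rho\log N_n(u)+c'\log n\bigr)+5\log n. \tag{7}$$
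Indeed, if the minimum in (3) is its second term, we use (8). Otherwise we use (9), together with
$$\log l(u)\le(\rho\alpha+c')\log n\le\rho\log N_n(u)+c'\log n.$$

We cut $\mathcal T_w$ into pieces. While the current tree has more than $M$ leaves, take a longest node $s\succeq w$ that is a postfix of more than $M/|A|$ leaves. It is a postfix of at most $M$ leaves. These form a piece, and we replace them by the single leaf $s$. The tree that finally remains is the last piece.

The number $k$ of pieces is at most $1+m/(M/|A|-1)$. Their leaves are the elements of $\mathcal T_w$ and $k-1$ further nodes. Summing (7), and using $\Delta\ge0$ and $N_n\le n$ for those further nodes, we get
$$\sum_{u\in\mathcal T_w}\Delta(u)\le\sum_{u\in\mathcal T_w}\bigl(\rho\log N_n(u)+c'\log n\bigr)+k(\rho+c+5)\log n .$$
By (2), the difference (6) is therefore at least
$$\left[\left(\frac{c-c'}{2}-o(1)\right)m-2(\rho+c)-5-o(1)\right]\log n .$$
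This is positive for large $n$ whenever $m$ exceeds a suitable constant $m_0$.

If $m\le m_0$, Lemma 3.2 below confines $\mathcal T_w$ to a fixed finite set of strings of positive probability. For each of them, $\Delta(u)=O(\log\log n)$ by Lemma 7.3, and $\log N_n(u)=\log n+O(1)$ by (5). Hence (6) is at least $((m-1)(\rho+c)-o(1))\log n$. This is positive, because (3) implies $\rho+c>0$. □

*Lemma 3.1:* Suppose that $Q(s)>0$ and $s$ is not a memory word. There is a finite irreducible tree $\widetilde{\mathcal T}$ of strings $u\succ s$, with $Q(u)>0$ and $\sum_uQ(u)=Q(s)$, such that almost surely
$$\liminf_n\frac1n\Bigl(\sum_{u\in\widetilde{\mathcal T}}\log\mathrm{ML}_u-\log\mathrm{ML}_s\Bigr)>0.$$

*Proof:* For some $L$, the strings $u\succ s$ of length $L$ and positive probability do not all have the same law $Q(\cdot|u)$. Start with the tree of these strings. As long as some leaf is an only child, replace it by its parent. This changes neither its probability nor its conditional law. For the resulting tree, (5) shows that the difference above, divided by $n-D(n)$, tends to $\sum_uQ(u)D(Q(\cdot|u)\|Q(\cdot|s))>0$. □

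*Lemma 3.2:* Given a context $w$ and an integer $m_0$, there is a finite set $U$ of strings $u\succ w$ of positive probability with the following property. Eventually almost surely, $\mathcal T_w\subseteq U$ for every candidate $\mathcal T$ with $2\le|\mathcal T_w|\le m_0$.

*Proof:* Call $v\succeq w$ a *fork* if $Q(av)>0$ for at least two letters $a$. Let $V$ be the set of forks that have fewer than $m_0$ forks as proper postfixes. Each string $s\succeq w$ has at most one minimal fork $v\succeq s$, so $V$ is finite. Let $U=\{av:v\in V,\ Q(av)>0\}$. For large $n$, all strings in $U$ have positive count.

Let $u\in\mathcal T_w$, and let $v_1\prec\dots\prec v_j$ be the forks that are proper postfixes of $u$. By irreducibility, $v_j$ is the parent of $u$. At each $v_i\in V$, the path to another leaf of $\mathcal T_w$ leaves the path to $u$. If $j\ge m_0$, this yields $m_0+1$ leaves. Hence $j<m_0$, so $v_j\in V$ and $u\in U$. □

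*Proposition 3.3:* Fix a context $w$, an integer $M\ge2$, and $\rho\ge0$. Call $(s,\mathcal S)$ a *piece* if $s\succeq w$ and $\mathcal S$ is a tree of strings $u\succ s$ such that $2\le|\mathcal S|\le M$, each $u\in\mathcal S$ is a node of a candidate, and the sets $I(u)$ partition $I(s)$. Put
$$c_0=\frac{1-\alpha}{4(\rho+1)}-\rho\alpha .$$
Eventually almost surely, all pieces satisfy both
$$\sum_{u\in\mathcal S}\Delta(u)\le\sum_{u\in\mathcal S}\bigl(\rho\log N_n(u)+c_0\log n\bigr)+5\log n \tag{8}$$
and
$$\sum_{u\in\mathcal S}\Delta(u)\le\sum_{u\in\mathcal S}\log l(u)+5\log n. \tag{9}$$

*Proof:* See Section IV. □

## IV. The Likelihood of a Piece

If $q$ is a point mass, then $\Delta(u)=0$ for all $u\succeq w$, and Proposition 3.3 is trivial. Assume that it is not. Fix $\delta>0$ with
$$(M^2+(2\rho+2)M+2)\,\delta<1. \tag{10}$$
In this section, constants and $o(1)$ terms do not depend on the sample or on the piece.

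A *bet* is a family of distributions $P_i$ on $A$, where $P_i$ is a function of $x_1^{i-1}$. Its *capital* is
$$W=\prod_{i\in I(w)}\frac{P_i(x_i)}{q(x_i)}.$$
Since $w$ is a context, successive conditioning gives $\mathbb EW\le1$.

A gambler who knew the piece and its empirical distributions in advance would attain $\log W=\sum_u\Delta(u)$. We construct a randomized gambler who guesses this information while reading the sample. He need not find a leaf until a fraction $n^{-\delta}$ of its occurrences has passed. This delay makes frequent leaves cheaper to find.

### A. A random bet

For $D(n)<i\le n$, write $z_i=x_{i-D(n)}^{i-1}$. Let $\mathrm{br}(y,y')$ be the shortest postfix of $y'$ that is not a postfix of $y$. For distinct leaves $u,v$ of a tree, $\mathrm{br}(u,v)$ is the top node of the branch that contains $v$ and hangs off the path to $u$. It is unchanged if $u$ and $v$ are extended to the left. Different branches off the path to $u$ have disjoint sets $I(\cdot)$, and these are also disjoint from $I(u)$.

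With $k_n=O(\log n)$ as in Lemma 7.2, call a pair $(i,\ell)$ *admissible* if $i\in I(w)$, $0\le\ell\le D(n)$, and $x_{i-\ell}^{i-1}$ contains at most $k_n+1$ occurrences of $w$.

A *program* is a sequence of $\Lambda$ instructions, where $\Lambda$ depends only on $M$ and is large enough for the constructions below. An instruction consists of a kind, references to the earlier instructions that supply its inputs, and an integer $k\in\{1,\dots,n^2\}$. It *delivers* a string according to its kind:

1. Take the $k$th admissible pair $(i,\ell)$ in lexicographic order, and deliver $x_{i-\ell}^{i-1}$.
2. Given $y$, deliver its postfix of length $k$.
3. Given $y$ and $y'$, deliver $\mathrm{br}(y,y')$.
4. Given $y$ and a set $E$ of strings, take the $k$th smallest element $i$ of $I(y)\setminus\bigcup_{e\in E}I(e)$, and deliver $z_i$.

If an input or the requested object does not exist, nothing is delivered. The *delivery time* is the maximum of the delivery times of the inputs and, for kinds 1 and 4, the position $i$. By induction, $x_1^{t-1}$ determines which instructions have delivered by time $t$, and what they have delivered.

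A *portfolio* is an ordered list of at most $M$ entries $(y_0,y,E,P)$. Here $y_0$, $y$ and the members of $E$ are specified by references to instructions, and $P$ belongs to the set $\mathcal P_n$ of Lemma 7.4. An entry is *active* at $i\in I(w)$ if

- $y_0$ and $y$ have been delivered by time $i$, and $z_i\succeq y_0$;
- no member of $E$ delivered by time $i$ is a postfix of $z_i$.

Let $P_i$ be the distribution in the first entry active at $i$, or $q$ if there is none. This defines a bet.

Now draw the instructions independently of each other and of the sample. The kind and references are chosen uniformly, and $k$ is chosen with probability proportional to $1/k$. Draw the portfolio independently and uniformly from its $n^{o(1)}$ possibilities. Let $\overline W$ be the capital averaged over these choices. Then $\mathbb E\overline W\le1$, so Markov's inequality and the Borel–Cantelli lemma give
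$$\overline W\le n^2\quad\text{eventually almost surely.} \tag{11}$$

### B. Prices

Fix a large $n$, a sample satisfying (11) and the conclusions of Lemmas 7.1 and 7.2, and a piece $(s,\mathcal S)$. For the rest of this section, probabilities refer only to the random program and portfolio.

We say that a task can be done at *price* $\pi$ if the following holds. Whenever the instructions drawn so far supply its prerequisites, a bounded number of further instructions accomplish it with conditional probability at least $n^{-\pi-o(1)}$. The bound on their number will depend only on $M$. By independence, prices add when boundedly many tasks are done in succession. Our choice of tasks may depend on the sample and the piece, since it serves only to bound $\overline W$ from below.

All prices come from one observation. If at least $k'$ of the integers $1,\dots,k''$ are suitable, where $k''\le n^2$, then an instruction with prescribed kind and references and with a suitable integer is drawn with probability at least $n^{-o(1)}k'/k''$.

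By Lemma 7.2 there are at most $n^{1+o(1)}$ admissible pairs, and $(\min I(s),l(s))$ is one of them. Our first task is to deliver $s$ at time $\min I(s)$, at price 1. We assume from now on that this has been done.

A leaf $u\in\mathcal S$ is *located by time $t$* if some string $y\succeq u$ has been delivered by that time. It is *identified by time $t$* if $u$ itself has been. Put
$$N^t(u)=|\{i\in I(u):i\le t\}|,\qquad \kappa_u=\lceil n^{-\delta}N_n(u)\rceil,$$
and let the *deadline* $\tau_u$ be the $\kappa_u$th smallest element of $I(u)$. Finally, put
$$\omega=1-\alpha+2\delta,\qquad p=\frac{\omega}{4(\rho+1)},\qquad \xi_u=\log_n\kappa_u-\alpha+2\delta .$$

### Proof of Proposition 3.3

First locate every leaf by its deadline, using Lemma 4.2 below. Then apply Lemma 4.4 to every leaf, at total price $M^2\delta$. This gives, for each $u\in\mathcal S$, an entry that is active on a set $J_u$ with
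$$|J_u\,\triangle\, I(u)|\le(M+1)(\kappa_u-1).$$
Give this entry the distribution $P_u$ that Lemma 7.4 assigns to $I(u)$. List the entries in increasing order of $N_n(u)$. This portfolio is drawn with probability $n^{-o(1)}$.

Let $J'_u$ be the set on which the entry of $u$ is the first active one. A position in $I(u)\cap J_u$ can be lost only to an earlier entry, say that of $v$. It then belongs to $J_v\setminus I(v)$, and $\kappa_v\le\kappa_u$. Hence
$$|J'_u\,\triangle\, I(u)|\le M(M+1)(\kappa_u-1)\le M(M+1)\,n^{-\delta}N_n(u). \tag{12}$$

If $N_n(u)\le\log^2n$, then $\kappa_u=1$, so $J'_u=I(u)$. Otherwise we use the fact that the strings in the sets $E$ are nodes of $\mathcal S$. Between consecutive delivery times, the first active entry at $i$ therefore depends only on the leaf $v$ with $i\in I(v)$. So $J'_u\setminus I(u)$ and $I(u)\setminus J'_u$ are disjoint unions of boundedly many sets $I(v)\cap H$, with $H$ an interval. By Lemmas 7.1 and 7.4 and by (12), the sum of $\log(P_u(x_i)/q(x_i))$ over each such set is $O(n^{-\delta/2}\log n)$.

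It follows that
$$\log W=\sum_{u\in\mathcal S}\sum_{i\in J'_u}\log\frac{P_u(x_i)}{q(x_i)}\ge\sum_{u\in\mathcal S}\Delta(u)-O(1).$$
If $\Pi$ is the total price, this holds with probability at least $n^{-\Pi-o(1)}$. So (11) gives
$$\sum_{u\in\mathcal S}\Delta(u)\le(\Pi+2+o(1))\log n .$$
The first bound in Lemma 4.2 allows
$$\Pi=1+\omega+(M^2+M)\delta+\sum_{u\in\mathcal S}(p+\rho\xi_u).$$
Since $\omega\le1+2\delta$ and $p+\rho\xi_u\le\rho\log_nN_n(u)+c_0+(2\rho+1)\delta$, inequality (8) follows from (10). The second bound in Lemma 4.2 allows $\Pi=2+M^2\delta+\sum_u\log_nl(u)$, which gives (9). □

### C. Finding the leaves

*Lemma 4.1:* Let $u$ and $v$ be distinct leaves of $\mathcal S$.

(a) If $N^t(u)\ge1$, then $u$ can be identified by time $t$ at price $1-\log_nN^t(u)$.

(b) If $u$ is located by time $t$, it can be identified by time $t$ at price $\log_nl(u)$, and hence also at price $1-\log_nN_n(u)$.

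(c) If $u$ is located by time $t$ and $N^t(v)\ge1$, then $v$ can be located by time $t$ at price
$$\log_n\frac{N^t(u)+N^t(\mathrm{br}(u,v))}{N^t(v)} .$$
If $u$ is identified by time $t$, the term $N^t(u)$ may be omitted.

*Proof:* (a) Use an instruction of kind 1. By Lemma 7.2, at least $N^t(u)$ of the admissible pairs are suitable.

(b) Use an instruction of kind 2 with $k=l(u)$. All pairs $(i,\ell)$ with $i\in I(u)$ and $\ell\le l(u)$ are admissible, so $l(u)N_n(u)\le n^{1+o(1)}$.

(c) Let $y\succeq u$ be the delivered string, let $b=\mathrm{br}(u,v)$, and let $R$ be the numerator in the asserted price. Start with $E$ empty, or with $E=\{u\}$ in the identified case. Consider the list $I(s)\setminus\bigcup_{e\in E}I(e)$, which contains $I(b)$.

If the list has at most $2R$ elements up to time $t$, an instruction of kind 4 picks one of the $N^t(v)$ elements of $I(v)$ among them, at the asserted price.

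Otherwise, the first $2R$ elements are all at most $t$, and at least $R$ of them lie outside $I(u)\cup I(b)$. Pick one of these, say $i\in I(v')$, at price 0. Then deliver $\mathrm{br}(y,z_i)=\mathrm{br}(u,v')$, and add it to $E$. This branch differs from $b$, so the new list still contains $I(b)$, but it has lost all of $I(v')$. After fewer than $M$ repetitions we are in the first case. All deliveries take place by time $t$. □

*Lemma 4.2:* All leaves $u\in\mathcal S$ can be located by their deadlines at either of the prices
$$\omega+M\delta+\sum_{u\in\mathcal S}(p+\rho\xi_u)\qquad\text{and}\qquad 1+\sum_{u\in\mathcal S}\log_nl(u).$$

*Proof:* For a node $b\succeq s$ of $\mathcal S$, let $\mathcal S_b=\{v\in\mathcal S:v\succeq b\}$ and $\tau(b)=\min_{v\in\mathcal S_b}\tau_v$. Let $u(b)$ be a leaf in $\mathcal S_b$ that maximizes $N^{\tau(b)}$, and put
$$\eta(b)=\log_nN^{\tau(b)}(u(b))-\alpha+2\delta .$$
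For a given $b$, abbreviate $u=u(b)$, $\xi=\xi_u$ and $\eta=\eta(b)$. The leaf $v$ with deadline $\tau(b)$ has $N^{\tau(b)}(v)=\kappa_v\ge n^{\alpha-\delta}$, and $\tau(b)\le\tau_u$. Therefore
$$0<\eta\le\xi\le\omega .$$

The *branches* of $b$ are the distinct nodes $b_j=\mathrm{br}(u,v)$, $v\in\mathcal S_b\setminus\{u\}$. The sets $\mathcal S_{b_j}$ partition $\mathcal S_b\setminus\{u\}$, and $\tau(b_j)\ge\tau(b)$.

If $\tau_u=\tau(b)$, then $\eta=\xi$, and we call all branches *ordinary*. Otherwise exactly one branch $b_*$ has $\tau(b_*)=\tau(b)$. We call it *special*, and the others ordinary. By the choice of $u$, we have $\eta(b_*)\le\eta$.

Since $N^{\tau(b_j)}(b_j)\le MN^{\tau(b_j)}(u(b_j))$ and $\kappa_u\le N_n(u)\le n^\delta\kappa_u$, Lemma 4.1 provides the following moves. In the table, the time limit for $u$ is $\tau(b)$, and that for $u(b_j)$ is $\tau(b_j)$.

| Move | Prerequisite | Result | Price |
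|---|---|---|---|
| (i) | none | $u$ identified | $\omega-\eta$ |
| (ii) | $u$ located | $u$ identified | $\omega-\xi$ |
| (iii) | $u$ identified | $u(b_j)$ located | $0$ |
| (iv) | $u$ located | $u(b_j)$ located | $(\xi-\eta(b_j))^++\delta$ |
| (v) | $u$ located | $u(b_*)$ located | $\eta-\eta(b_*)$ |
| (vi) | $u(b_*)$ located | $u$ located | $0$ |

For (vi), note that $\mathrm{br}(u(b_*),u)\succ b$. The numerator in Lemma 4.1(c) is thus at most $N^{\tau(b)}(b)\le MN^{\tau(b)}(u)$. Move (iv) will be used at most $M$ times in all. We omit its term $\delta$ for now, and add $M\delta$ at the end.

Consider two tasks. To *complete* $b$ is to locate all leaves of $\mathcal S_b$ by their deadlines, given that $u(b)$ is located by time $\tau(b)$. To *solve* $b$ is to locate $u(b)$ by time $\tau(b)$, and all leaves of $\mathcal S_b$ by their deadlines, without that prerequisite. We define recursively numbers $f(b)$ and $\gamma(b)\ge0$ such that these tasks can be done at prices $f(b)$ and $f(b)+\gamma(b)$, respectively.

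For the ordinary branches and for the special branch, put
$$g_j=\min\{\gamma(b_j),(\xi-\eta(b_j))^+\},\qquad g_*=\min\{\gamma(b_*),\eta-\eta(b_*)\},$$
with $g_*=0$ if there is no special branch. Let
$$G'=\min\Bigl\{\omega-\xi,\sum_{\rm ordinary}g_j\Bigr\},\qquad G=\min\Bigl\{\omega-\xi,\ g_*+\sum_{\rm ordinary}g_j\Bigr\},$$
and define
$$f(b)=G+\sum_{\rm all\ branches}f(b_j),\qquad \gamma(b)=\min\{\omega-\eta,\ \gamma(b_*)+G'\}-G. \tag{13}$$
The second term in the last minimum is omitted if there is no special branch. Both terms are at least $G$, so $\gamma(b)\ge0$.

There are two ways to complete $b$. We may use (ii), and then use (iii) and complete each branch. Alternatively, for each branch separately, we may either solve it, or use (iv) or (v) and complete it. The cheaper way has price $f(b)$.

To solve $b$, we may use (i), and then use (iii) and complete each branch. If there is a special branch, we may instead solve it, use (vi), and treat the ordinary branches in the cheaper of the two ways just described. The better option has price $f(b)+\gamma(b)$.

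The first assertion now follows by solving $s$, since $\gamma(s)\le\omega$ and Lemma 4.3 below bounds $f(s)$.

For the second assertion, identify $u(s)$ by (i), at price at most 1. Then descend recursively. Locate each $u(b_j)$ by (iii), and identify it at price $\log_nl(u(b_j))$ by Lemma 4.1(b). Each leaf is met exactly once. □

The constant $4(\rho+1)$ in Theorem 2.4 comes from the next lemma.

*Lemma 4.3:* Put $\sigma(b)=\sum_{v\in\mathcal S_b}(p+\rho\xi_v)-f(b)$. Then
$$\sigma(b)\ge\frac{p\,g}{\eta(b)+g}\qquad\text{for all }0\le g\le\gamma(b).$$
In particular, $\sigma(b)\ge0$.

*Proof:* We use induction on $|\mathcal S_b|$. The argument also covers the initial case, in which there are no branches. Put $\zeta=\eta+g$ and $\bar\zeta=\max\{\xi,\zeta\}$. We have $G\le\omega-\xi$, and (13) gives $G+g\le\omega-\eta$. Hence
$$0\le G\le\omega-\bar\zeta. \tag{14}$$
Moreover,
$$\sigma(b)=p+\rho\xi-G+\sum_{\rm all\ branches}\sigma(b_j).$$
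For an ordinary branch with $g_j>0$ we have $\eta(b_j)+g_j\le\xi$. So the induction hypothesis gives $\sigma(b_j)\ge pg_j/\xi$ for every ordinary branch, and together they contribute at least $pG'/\xi$. We claim that
$$\sigma(b)-\frac{pg}{\zeta}\ \ge\ \Bigl(\rho+\frac p{\bar\zeta}\Bigr)\xi+\frac{pG}{\xi}-G. \tag{15}$$

If there is no special branch, then $G=G'$, $\eta=\xi$ and $\bar\zeta=\zeta$. In this case $pg/\zeta=p-p\xi/\bar\zeta$, and (15) follows.

Otherwise put $d=G-G'$, so that $0\le d\le g_*\le\xi$. By (13), $d+g\le\gamma(b_*)$. Also $\eta(b_*)+d+g\le\zeta$. The induction hypothesis, applied to $b_*$ with $d+g$ in place of $g$, gives $\sigma(b_*)\ge p(d+g)/\zeta$. Consequently,
$$\sigma(b)-\frac{pg}{\zeta}\ge p+\rho\xi-G+\frac{pG}{\xi}-pd\Bigl(\frac1\xi-\frac1{\bar\zeta}\Bigr).$$
Since $d\le\xi\le\bar\zeta$, this implies (15).

Finally, the inequality $4p^2/\bar\zeta\ge4p-\bar\zeta$, the definition of $p$, and (14) give
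$$4p\Bigl(\rho+\frac p{\bar\zeta}\Bigr)\ge4p(\rho+1)-\bar\zeta=\omega-\bar\zeta\ge G .$$
By the inequality of arithmetic and geometric means, the right side of (15) is at least $\sqrt{4p(\rho+p/\bar\zeta)G}-G$, which is nonnegative. □

It remains to show that a located leaf can be bet upon without being identified.

*Lemma 4.4:* Suppose that $y\succeq u$ has been delivered by time $\tau_u$. At price $M\delta$, one can deliver a set $E$ of nodes of $\mathcal S$ such that an entry $(s,y,E,P)$ is active on a set $J_u$ with $|J_u\triangle I(u)|\le(M+1)(\kappa_u-1)$.

*Proof:* Start with $E$ empty. Call an element of the list $I(s)\setminus\bigcup_{e\in E}I(e)$ *foreign* if it is not in $I(u)$. If there are fewer than $\kappa_u$ foreign elements, stop.

Otherwise, pick one of the first $\kappa_u$ foreign elements, say $i$. These lie among the first $N_n(u)+\kappa_u\le2N_n(u)$ elements of the list, so this can be done at price $\delta$. Deliver $\mathrm{br}(y,z_i)$, add it to $E$, and repeat. Each round removes from the list a whole set $I(v)$, and no element of $I(u)$. So the number $r$ of rounds is less than $M$.

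Let $t_0\le\tau_u$ be the later of the delivery times of $s$ and $y$. If $i_j$ is the position picked in round $j$, then the $j$th member of $E$ is delivered at time $t_j=\max\{t_{j-1},i_j\}$. The entry is active at all positions of $I(u)$ from $t_0$ on, so it misses at most $\kappa_u-1$ of them.

A position of $J_u\setminus I(u)$ in $[t_{j-1},t_j)$ is a foreign element of the list used in round $j$, and precedes $i_j$. There are at most $\kappa_u-1$ such positions. A position of $J_u\setminus I(u)$ from $t_r$ on is foreign in the final list, and again there are at most $\kappa_u-1$ of these. Adding the bounds proves the lemma. □

## V. Inconsistency Below the Threshold

The process constructed here has a context $w$ that is followed by a uniformly distributed letter. During rare long episodes, the process searches for groups of these letters that happen to look nonuniform. It arranges their pasts so that a few leaves isolate those groups, while a single further leaf absorbs all unsuccessful attempts.

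### Proof of Theorem 2.5

Assume $0,1\in A$. Let $w=011$, let $q$ be uniform on $A$, and let $h=2\rho+1$, a positive integer. For $\varepsilon>0$ put
$$\lambda=\frac{1-\alpha-2\varepsilon}{h+1},\qquad \theta=h(\lambda-\varepsilon)-\rho\lambda-(h+1)\bigl(\rho(\alpha+\varepsilon)+c\bigr).$$
As $\varepsilon\to0$, the number $\theta$ tends to $(1-\alpha)/2-2(\rho+1)(\rho\alpha+c)$, which is positive by (4). Fix $\varepsilon$ with $\theta>0$ and $\lambda>\varepsilon$. For $k\ge4$ let
$$n_k=2^{k!},\qquad \pi_k=k^3/n_k,\qquad R_k=\lceil n_k^{\alpha+\varepsilon}\rceil,\qquad L_k=\lceil n_k^\lambda\rceil .$$

*Episodes.* The process is a concatenation of independent, identically distributed episodes. With probability $\pi_k$ an episode has *rank* $k\ge4$. With the remaining probability it has rank 0 and consists of the single letter 0.

An episode of rank $k$ draws a uniform *address* $a_1\dots a_k\in\{0,1\}^k$ and forms the header
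$$v=a_10\,a_20\cdots a_k0\ 1\,0^k\,w .$$
A *probe of depth* $\ell\ge1$ is the string $1\,0^\ell\,v\,Y\,0$, where $Y$ is a fresh letter with law $q$. A *block* consists of $R_k$ probes of equal depth. It is *lucky* if the empirical distribution $\hat p$ of its letters $Y$ satisfies
$$R_k\,D(\hat p\|q)\ge(\lambda-\varepsilon)\log n_k .$$

The episode opens with one block of depth $(L_k+1)^h$. It then runs through stages $j=1,\dots,h$, starting from $\ell_0=0$. In stage $j$ it emits blocks of depths
$$\ell_{j-1}+d\,(L_k+1)^{h-j},\qquad d=L_k,L_k-1,\dots,1,$$
until one is lucky. The depth of that block is $\ell_j$. If a stage has no lucky block, the episode ends there and is said to *fail*. By Lemma 7.5, for large $k$ a block is lucky with probability at least $\frac12n_k^{-\lambda+\varepsilon/2}$. So an episode fails with probability at most $h\exp(-n_k^{\varepsilon/2}/2)$.

In an episode that does not fail, $\ell_1<\dots<\ell_h$, and $\ell_h-\ell_j<(L_k+1)^{h-j}$ for $0\le j\le h$. All its other blocks therefore have depth greater than $\ell_h$. Thus the $h+1$ strings
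$$10^{\ell_1}v,\ \dots,\ 10^{\ell_h}v,\qquad 0^{\ell_h+1}v \tag{16}$$
classify the pasts of all its letters $Y$. Each of the first $h$ strings corresponds to one lucky block. The last corresponds to between $R_k$ and $(hL_k+1)R_k$ probes.

*The process.* An episode of rank $k$ has length $O(R_kL_k^{h+1})=O(n_k^{1-\varepsilon})$. Hence the mean episode length $\mu$ is finite. Consider the countable Markov chain that records the rank, the address, and the letters emitted so far in the current episode. It is irreducible and positive recurrent. Its stationary version is ergodic, and the emitted letters define our process.

The string 011 occurs only at the ends of headers, so $w$ is a memory word with $Q(\cdot|w)=q$. The string 111 has positive probability and is always followed by 0. Hence none of $11$, $1$, $\varnothing$ is a memory word, and $w$ is a context.

*A typical sample.* Let $n=n_k$, and call $(D(n),n]$ the window. Each of the following events has probability tending to 1 as $k\to\infty$.

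1. The positions $D(n)+1$ and $n$ lie in episodes of rank less than $k$. Indeed, by stationarity, a given position lies in an episode of rank at least $k$ with probability $O(\sum_{j\ge k}j^3n_j^{-\varepsilon})$.

2. No episode of rank greater than $k$ starts in $[1,n]$. Those of rank $k$ that start there do not fail, and have distinct addresses. Indeed, the episodes starting at positive times are i.i.d., and at most $n$ of them start in $[1,n]$. The exceptional probability is therefore at most
$$n\sum_{j>k}\pi_j+k^3h\exp(-n^{\varepsilon/2}/2)+k^62^{-k}.$$

3. The window contains at least $k^2$ whole episodes of rank $k$, and at least $n^\alpha$ of each rank $j$ with $4\le j<k$. Indeed, by the law of large numbers, the episodes with indices between $0.6n/\mu$ and $0.9n/\mu$ lie in $(n/2,n]$ with probability tending to 1. The number of rank $j$ among them is binomial. Its mean is of order $k^3$ for $j=k$, and at least of order $n^{1-1/k}$ for $j<k$. Chebyshev's inequality and a union bound give the claim.

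4. $\Delta(w)\le C_1\log n$, by Lemma 7.1.

*A better tree.* Assume that these events occur, and let $m\ge k^2$ be the number of episodes of rank $k$ in the window. Let $\mathcal T_w$ consist of the strings (16) for each of these episodes, and of the strings $10^jw$, $4\le j<k$.

The sets $I(u)$, $u\in\mathcal T_w$, partition $I(w)$, and each has at least $n^\alpha$ elements. The parent of each leaf has two children. All leaves have length $O(n^{h\lambda})$, which is at most $D(n)$ for large $k$, because $h\lambda<h/(h+1)$.

Suppose that a candidate $\mathcal T'$ satisfies $\mathcal T'|_4=\mathcal T_0|_4$. Then $w$ is a leaf of $\mathcal T'$, and replacing it by $\mathcal T_w$ gives another candidate $\mathcal T$. For the strings (16) of one episode,
$$\sum\Delta(u)\ge h(\lambda-\varepsilon)\log n,$$
whereas
$$\sum\phi_n(u)\le\bigl[(h+1)(\rho(\alpha+\varepsilon)+c)+\rho\lambda+o(1)\bigr]\log n .$$
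The remaining terms in (6) add up to at most $O(k\log n)$. Hence, for large $k$,
$$\mathrm{IC}_{\mathcal T}-\mathrm{IC}_{\mathcal T'}\le\bigl[-(\theta-o(1))m+O(k)\bigr]\log n<0.$$
So no such $\mathcal T'$ is a minimizer. □

## VI. Discussion

For the KT estimator with $n^\alpha$-frequent leaves, $0<\alpha<1$, the depth bound of [6] can always be raised to a power of $n$. It can be raised to $n/2$ when $\alpha>1/|A|^2$, and cannot when $\alpha<1/|A|^2$. In the extremal configuration, $|A|$ leaves with atypical statistics share one larger leaf that hides the unsuccessful attempts.

The counterexample relies on very long repeated strings, and this is unavoidable when $\rho\alpha+c>0$. Every nonempty leaf of a candidate is one letter longer than a string that occurs twice in the sample. Suppose that the longest repeated string almost surely has length at most $n^{o(1)}$. Then (9) lets the proof of Theorem 2.4 go through with $\beta$ replaced by 0. For such a process, the KT estimator is strongly consistent under (1) for every $0<\alpha<1$.

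We have not decided the case of equality in (4), in particular $\alpha=1/|A|^2$ for KT. Nor have we proved sharpness when $2\rho$ is not an integer. The term $\beta$ in (3) is not claimed to be optimal, so the exact tradeoff at intermediate polynomial depths remains open. Finally, the running time bounds of [6] were proved for depth $o(\log n)$, and we make no claim about them at larger depths.

## VII. Appendix

In Lemmas 7.1–7.4, $w$ is a context, $q=Q(\cdot|w)$, and (1) holds. We use Pinsker's inequality and the elementary bound $D(P\|P')\le\sum_a(P(a)-P'(a))^2/P'(a)$.

*Lemma 7.1:* Let $C_1=|A|+5$. Eventually almost surely, $\Delta(I(u)\cap H)\le C_1\log n$ for all $u\succeq w$ with $l(u)\le D(n)$ and all intervals $H$.

*Proof:* Fix a position $i_0$, a length $\ell$, a number $m$, and an empirical distribution $P$ with denominator $m$. Consider the bet that uses $P$ at the first $m$ positions $i\ge i_0$ in $I(w)$ with $x_{i-\ell}^{i-1}=x_{i_0-\ell}^{i_0-1}$, and uses $q$ elsewhere. There are at most $n^3(n+1)^{|A|}$ such bets. For each nonempty set $J=I(u)\cap H$, one of them has capital $e^{\Delta(J)}$. By Markov's inequality, the probability that some capital exceeds $n^{C_1}$ is $O(n^{-2})$, which is summable. □

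*Lemma 7.2:* Suppose $q_{\max}=\max_aq(a)<1$, and let $k_n=\lceil4\log n/\log(1/q_{\max})\rceil$. Eventually almost surely, every node of every candidate contains at most $k_n+1$ occurrences of $w$. Moreover, the number of admissible pairs is always at most $n(k_n+1+l(w))$.

*Proof:* Suppose that a string with more than $k_n$ occurrences of $w$ starts at both positions $t-d$ and $t$ of the sample, where $d\ge1$. Then $x_i=x_{i-d}$ at the first $k_n$ times $i\ge t+l(w)$ whose past ends with $w$. For fixed $t$ and $d$, conditioning at these successive times bounds the probability of this event by $q_{\max}^{k_n}\le n^{-4}$.

Summing over $t$ and $d$ shows that, eventually almost surely, every repeated string contains at most $k_n$ occurrences of $w$. The parent of a leaf of a candidate has two children, so it is repeated. One more letter adds at most one occurrence, and this proves the first assertion.

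For the second, fix $t$ and consider the admissible pairs with $i-\ell=t$. At most $l(w)$ of them have $i<t+l(w)$. The others give distinct occurrences of $w$ in the longest of the corresponding strings $x_t^{i-1}$, so there are at most $k_n+1$ of them. □

*Lemma 7.3:* For fixed $u\succeq w$ with $Q(u)>0$, almost surely $\Delta(u)=O(\log\log n)$.

*Proof:* For $a\in A$, the sums
$$Z_t=\sum_{i=1}^t\mathbf 1\{X_{i-l(u)}^{i-1}=u\}\bigl(\mathbf 1\{X_i=a\}-q(a)\bigr)$$
form a martingale with increments bounded by 1. The maximal form of the Azuma–Hoeffding inequality gives
$$\mathrm{Prob}\Bigl\{\max_{t\le2^j}|Z_t|>2\sqrt{2^j\log j}\Bigr\}\le2j^{-2}.$$
Thus, almost surely, $N_n(u,a)-q(a)N_n(u)=Z_n-Z_{D(n)}=O(\sqrt{n\log\log n})$. Since $N_n(u)$ is of order $n$ by (5), the quadratic bound on the divergence completes the proof. □

*Lemma 7.4:* There are a constant $C$ and nonrandom sets $\mathcal P_n$ of $n^{o(1)}$ distributions such that the following holds for large $n$. For every nonempty $J\subseteq I(w)$ with $\Delta(J)\le C_1\log n$, some $P\in\mathcal P_n$ satisfies
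$$\sum_{i\in J}\log\frac{P(x_i)}{q(x_i)}\ge\Delta(J)-C .$$
If $|J|>\log^2n$, this $P$ also satisfies
$$\Bigl|\sum_{i\in J'}\log\frac{P(x_i)}{q(x_i)}\Bigr|\le C\sqrt{|J'|/|J|}\,\log n$$
for all $J'\subseteq I(w)$ with $|J'|\le|J|$ and $\Delta(J')\le C_1\log n$.

*Proof:* Put $N=|J|$. If $N\le\log^2n$, take $P=\hat p_J$. There are $(\log n)^{O(1)}$ such distributions.

Otherwise, Pinsker's inequality gives $\|\hat p_J-q\|_1=O(\sqrt{(\log n)/N})=o(1)$. Let $\nu$ be the power of 2 with $\nu\le N^{-1/2}<2\nu$. Round $\hat p_J-q$, with error at most $|A|\nu$ in each coordinate, to a vector in $\nu\mathbb Z^A$ that has sum zero and vanishes outside the support of $q$. Let $P$ be $q$ plus this vector.

For large $n$, $P$ is a distribution, and it is bounded away from zero on the support of $q$. There are $O(\log n)$ choices of $\nu$, and $O(\sqrt{\log n})$ choices for each coordinate. So only $(\log n)^{O(1)}$ distributions arise. The first sum equals $\Delta(J)-ND(\hat p_J\|P)=\Delta(J)-O(1)$.

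With $N'=|J'|$, the second sum is at most
$$N'D(q\|P)+N'\,\|\hat p_{J'}-q\|_1\max_{a:\,q(a)>0}\Bigl|\log\frac{P(a)}{q(a)}\Bigr|$$
in absolute value. The first term is $O((N'/N)\log n)$. By Pinsker's inequality, the second is $O(\sqrt{N'/N}\log n)$. □

*Lemma 7.5:* Fix $\varepsilon>0$ and $0<g<g'$. Let $\hat p$ be the empirical distribution of $R\ge n^\varepsilon$ independent letters $Y_i$ with uniform law $q$. For large $n$,
$$\mathrm{Prob}\{R\,D(\hat p\|q)\ge g\log n\}\ge\tfrac12n^{-g'} .$$

*Proof:* Choose $P$ with $RD(P\|q)=\frac12(g+g')\log n$, and put $Z=\sum_i\log(P(Y_i)/q(Y_i))$. We always have $Z\le RD(\hat p\|q)$. If the letters have law $P$, then $Z$ has mean $\frac12(g+g')\log n$ and variance $O(R\|P-q\|_1^2)=O(\log n)$. By Chebyshev's inequality, the event $g\log n\le Z\le g'\log n$ then has probability at least $1/2$ for large $n$. On this event the likelihood ratio $e^Z$ is at most $n^{g'}$. Its probability under $q$ is therefore at least $\frac12n^{-g'}$. □

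## References

[1] A. Barron, J. Rissanen, and B. Yu, "The minimum description length principle in coding and modeling," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2743–2760, 1998.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. 22nd Conf. Learning Theory*, 2009.

[3] P. Bühlmann and A. J. Wyner, "Variable length Markov chains," *Ann. Statist.*, vol. 27, pp. 480–513, 1999.

[4] I. Csiszár, "Large-scale typicality of Markov sample paths and consistency of MDL order estimators," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1616–1628, 2002.

[5] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, pp. 1601–1619, 2000.

[6] I. Csiszár and Zs. Talata, "Context tree estimation for not necessarily finite memory processes, via BIC and MDL," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1007–1016, 2006.

[7] S. Gallo and F. Leonardi, "Nonparametric statistical inference for the context tree of a stationary ergodic process," arXiv:1411.7650.

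[8] A. Garivier, "Consistency of the unlimited BIC context tree estimator," *IEEE Trans. Inform. Theory*, vol. 52, pp. 4630–4635, 2006.

[9] A. Garivier and F. Leonardi, "Context tree selection: A unifying view," *Stochastic Process. Appl.*, vol. 121, 2011; arXiv:1011.2424.

[10] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[11] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[12] G. Morvai and B. Weiss, "On estimating the memory for finitarily Markovian processes," arXiv:0712.0105.

[13] I. Papageorgiou and I. Kontoyiannis, "Posterior representations for Bayesian context trees: Sampling, estimation and convergence," arXiv:2202.02239.

[14] J. Rissanen, "A universal data compression system," *IEEE Trans. Inform. Theory*, vol. 29, pp. 656–664, 1983.

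[15] Zs. Talata and T. E. Duncan, "BIC context tree estimation for stationary ergodic processes," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[16] R. van Handel, "On the minimal penalty for Markov order estimation," *Probab. Theory Related Fields*, vol. 150, 2011; arXiv:0908.3666.

[17] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "Context-tree maximizing," in *Proc. Conf. Information Sciences and Systems*, Princeton, NJ, 2000.
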